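# From Structural Causal Models to the Stability of Ordinary Differential Equations: an exact criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine exactly when the Structural Causal Model (SCM) induced by an Ordinary Differential Equation (ODE) guarantees equilibration. Either, for every ODE inducing the SCM and every perfect intervention, bounded trajectories spend asymptotically all their time near solutions of the intervened SCM, or one such ODE has an attracting limit cycle under some intervention. The second case occurs if and only if the structural equations admit a finite closed sequence of single-variable adjustments. In the first case, a unique nondegenerate solution attracts all bounded trajectories exponentially.

## 1 Introduction

Cyclic structural causal models are usually read as descriptions of systems at equilibrium. Mooij et al. (2013, Theorem 2) justified this reading for *structurally stable* ODEs, in which each variable equilibrates when all others are held fixed. Such an ODE induces an SCM, and the construction commutes with perfect interventions. If the intervened ODE is moreover assumed to be stable, then its limit is the unique solution of the intervened SCM.

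This result has since been extended in several ways. Bongers and Mooij (2018) and Bongers et al. (2022) allow random inputs and self-loops, and show that whenever a trajectory converges, its limit solves the associated SCM. Blom et al. (2019) and Mooij (2026) develop more general causal models for equilibria. Rubenstein et al. (2018) and Boeken and Mooij (2026) take whole trajectories as variables. In the results on static models, convergence is either assumed or verified for special classes of systems. This is a serious restriction, because SCMs are most useful when the dynamics is unknown.

Here we replace the stability assumption by a condition on the SCM alone. We call a closed sequence of single-variable adjustments a *round trip*. We show that bounded trajectories always concentrate on the solutions of the SCM and the states of its round trips. Conversely, a single round trip suffices to build an ODE with the same SCM, and no additional edges, that oscillates stably under an intervention. To our knowledge, this is the first necessary and sufficient condition under which an SCM predicts the long-run behavior of all ODEs that induce it. It covers arbitrary graphs, vector-valued variables and models with many solutions, and needs no linearity, monotonicity or contractivity.

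## 2 Ordinary Differential Equations

We work with variables $X_i\in\mathcal R_i$ for $i\in\mathcal I=\{1,\dots,D\}$, where $\mathcal R_i\subseteq\mathbb R^{d_i}$ is open and connected. A variable is *scalar* if $d_i=1$ and a *vector* otherwise. States $\boldsymbol x\in\mathcal R=\prod_i\mathcal R_i$ are written in boldface.

### 2.1 Observational system

Fix $1\le r\le\infty$. An ODE $\mathcal D$ is a system

$$\dot X_i=f_i(X_i,\boldsymbol X_{\mathrm{pa}(i)}),\qquad i\in\mathcal I,\tag{1}$$

with $f_i$ of class $C^r$ and *parent* sets $\mathrm{pa}(i)\subseteq\mathcal I\setminus\{i\}$. Its graph has an edge $j\to i$ for each $j\in\mathrm{pa}(i)$. We also write $f_i(\boldsymbol x)$, and denote the flow by $\varphi_t$. A trajectory is *bounded* if it stays in a compact subset of $\mathcal R$ for all $t\ge0$.

### 2.2 Intervened system

The perfect intervention $\mathrm{do}(\boldsymbol X_I=\boldsymbol\xi_I)$ deletes the equations for $i\in I$ and substitutes $\boldsymbol\xi_I$ in the others. We allow $I=\emptyset$. The result $\mathcal D_{\mathrm{do}}$ is again of the form (1), in the remaining *free* variables.

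### 2.3 Stability

The first definition is that of Mooij et al. (2013).

**Definition 1** *An ODE is* stable *if all trajectories converge to the same equilibrium. It is* structurally stable *if, for each $i$ and each parent value $\boldsymbol c$, the equation $\dot z=f_i(z,\boldsymbol c)$ is stable. We denote the equilibrium of this equation by $h_i(\boldsymbol c)$.*

Structural stability is inherited by intervened systems. It implies that $f_i(\boldsymbol x)=0$ if and only if $x_i=h_i(\boldsymbol x_{\mathrm{pa}(i)})$. For a scalar variable it also gives

$$\operatorname{sign}f_i(\boldsymbol x)=\operatorname{sign}\big(h_i(\boldsymbol x_{\mathrm{pa}(i)})-x_i\big),\tag{2}$$

which shows that $h_i$ is continuous.

**Definition 2** *A trajectory* converges in density *to a set $A$ if, for every open $O\supseteq A$, the fraction of $[0,T]$ that it spends outside $O$ tends to zero as $T\to\infty$.*

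If a bounded trajectory converges in density to a point, then the time average of every continuous observable converges to its value at that point.

A *stationary distribution* is a probability measure invariant under the flow. An *attracting limit cycle* is a nonconstant periodic orbit whose nontrivial Floquet multipliers have modulus less than one. It attracts an open set of initial states.

#### 2.3.1 Example: increasingly rare excursions

Let $X_1\in\mathbb R$, let $X_2\in\mathbb R^2\setminus\{0\}$ have polar coordinates $(R,\vartheta)$, and consider

$$\dot X_1=-X_1^3,\qquad \dot R=1-R,\qquad\dot\vartheta=1-\cos(\vartheta-X_1).$$

This ODE is structurally stable and has an acyclic graph, bounded trajectories and a unique equilibrium. Yet it is not stable.

Indeed, if $X_1(0)>0$, then $\vartheta-X_1$ increases. If it were bounded, it would converge to a multiple of $2\pi$. Its distance $u$ to the limit would eventually satisfy both $-\dot u\ge u^2/4$ and $-\dot u\ge-\dot X_1$. The first inequality gives $u=O(1/t)$, while the second gives $u\ge X_1\sim(2t)^{-1/2}$. Hence $X_2$ circles the origin forever. Theorem 1 will show that the trajectory still converges in density to the equilibrium.

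## 3 Structural Causal Models

### 3.1 The induced model

A structurally stable ODE induces the SCM $\mathcal M$ with the same parent sets and the structural equations

$$X_i=h_i(\boldsymbol X_{\mathrm{pa}(i)}),\qquad i\in\mathcal I.$$

Its set of solutions $S(\mathcal M)$ is the set of equilibria of the ODE. We call $\mathcal M$ *solvable* if it has exactly one solution.

The intervened model $\mathcal M_{\mathrm{do}}$ is obtained by setting $\boldsymbol X_I=\boldsymbol\xi_I$ and keeping the other equations. It is the SCM induced by $\mathcal D_{\mathrm{do}}$. This is the commutation property of Mooij et al. (2013).

A *realization* of $\mathcal M$ is any structurally stable ODE (1) with the same domains, parent sets and functions $h_i$. In particular, a realization cannot use additional variables or edges.

### 3.2 Round trips

**Definition 3** *A* move *of $X_i$ leads from $\boldsymbol x$ to a state $\boldsymbol x'$ that differs from $\boldsymbol x$ in exactly that variable. If $X_i$ is scalar, we require that $x_i'$ lies strictly between $x_i$ and $h_i(\boldsymbol x_{\mathrm{pa}(i)})$. A* path *is a finite sequence of consecutive moves. A* round trip *is a nonempty path that ends where it starts, and in which every variable that moves has a parent that moves.*

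Thus scalar variables move toward the values prescribed by their structural equations, and vector variables move freely. For a scalar variable the condition on parents holds automatically, since it cannot return while its parents stay fixed. By (2), the requirement on a scalar move is the open condition

$$(x_i'-x_i)\,f_i(\boldsymbol x')>0.\tag{3}$$

Round trips depend only on $\mathcal M$, and acyclic models have none. Those of $\mathcal M_{\mathrm{do}}$ are the round trips of $\mathcal M$ on which $\boldsymbol x_I=\boldsymbol\xi_I$ throughout. We write $C(\mathcal M)$ for the closure of the set of states visited by round trips.

#### 3.2.1 Example: masses and springs

In an overdamped chain of masses and springs, the variables are the scalar positions. Each $h_i$ minimizes the elastic energy, which is strictly convex in $x_i$. Every move therefore lowers the energy, and there is no round trip.

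With inertia, as in Mooij et al. (2013), each variable is a pair of position and momentum. Two neighbors that move away and back then form a round trip. We will see that the stability of that system is therefore not a consequence of its SCM.

#### 3.2.2 Example: a single feedback cycle

Let $H_i$ be the interval spanned by the values of a moving scalar variable on a round trip. The moves that arrive at its two endpoints show that

$$h_i\text{ takes values strictly on both sides of }H_i\text{ during the round trip.}\tag{4}$$

Now let the graph be $1\to2\to\dots\to D\to1$, with $D\ge3$ scalar variables, and put $\phi=h_1\circ h_D\circ\dots\circ h_2$. Then a round trip exists if and only if

$$\phi(p)<\min(p,q)\quad\text{and}\quad\phi(q)>\max(p,q)\quad\text{for some }p,q.\tag{5}$$

Indeed, in a round trip all variables move, so by (4) the interval $\phi(H_1)$ contains $H_1$ in its interior. This gives (5).

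Conversely, put $(p_1,q_1)=(p,q)$. For $i\ge2$, choose distinct $p_i,q_i$ strictly between $h_i(p_{i-1})$ and $h_i(q_{i-1})$. Take them so close to these respective values that $h_1(p_D)<\min(p,q)$ and $h_1(q_D)>\max(p,q)$. On the finite set $\prod_i\{p_i,q_i\}$, call a variable *enabled* if it can move. A move disables the mover and reverses the status of its child.

If $p>q$, some state has exactly one enabled variable, and this persists under moves. If $p<q$, some state has exactly two. As $D\ge3$, one of the two has a disabled child, and moving it leaves two enabled. In both cases we obtain infinitely many moves in a finite set, hence a round trip.

For linear equations, (5) says that the product of the coefficients exceeds one in absolute value.

## 4 From SCMs to stability

In this section, $\mathcal D$ is a structurally stable ODE and $\mathcal M$ is its SCM. All statements therefore apply to intervened systems as well.

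### 4.1 From trajectories to round trips

A naive discretization of a trajectory can violate (3) where $f_i$ is small. The next lemma shows that the motion at such times can be discarded and made up elsewhere.

**Lemma 1** *Let $\boldsymbol x(t)$, $0\le t\le T$, be a trajectory, and let $U$ be the set of variables that are not constant on it. (i) There is a path from $\boldsymbol x(0)$ to $\boldsymbol x(T)$ in which exactly the variables in $U$ move. (ii) The same holds after any sufficiently small changes of the $U$-components of the two endpoints.*

**Proof.** For each scalar $i\in U$, choose a compact time interval $G_i$ of positive length on which $\dot x_i\ne0$. For small $\eta>0$, the set $E_i=\{t:|\dot x_i(t)|>\eta\}$ contains $G_i$, and

$$\int_{[0,T]\setminus E_i}|\dot x_i|\,dt\le\eta\cdot\operatorname{Leb}\{t:0<|\dot x_i(t)|\le\eta\}=o(\eta).$$

Define

$$y_i(t)=x_i(0)+\int_0^t(1_{E_i}+\theta_i1_{G_i})\,\dot x_i\,ds,$$

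with $\theta_i$ chosen so that $y_i(T)=x_i(T)$. Then $\theta_i=o(\eta)$. For all other variables put $y_i=x_i$. In the maximum norm, $\sup_t\|\boldsymbol y(t)-\boldsymbol x(t)\|=o(\eta)$.

Let $\ell>0$ be a Lipschitz constant of $\boldsymbol f$ on a compact neighborhood of the trajectory. Fix $\eta$ so small that this neighborhood contains all points within $\eta/\ell$ of the trajectory, that $|\theta_i|<1$, and that $\sup_t\|\boldsymbol y-\boldsymbol x\|<\eta/(2\ell)$. Partition $[0,T]$ into intervals on which $\boldsymbol y$ varies by less than $\eta/(2\ell)$. For each interval $[s,s']$ in turn, change the variables one at a time from $y_i(s)$ to $y_i(s')$, skipping those that stay the same.

All states produced for $[s,s']$ are within $\eta/\ell$ of $\boldsymbol x(t)$ for every $t\in[s,s']$. If a scalar variable is increased, then $f_i(\boldsymbol x(t))>\eta$ for some such $t$, so $f_i>0$ at all these states. Decreases are symmetric. Hence (3) holds. For $i\in U$ the function $y_i$ is not constant, so $X_i$ moves if the partition is fine enough. This proves (i).

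For (ii), translate the path to the new starting point, and adjust the last move of each variable to reach the new endpoint. Since (3) is open, the result is a path. □

A state $\boldsymbol p$ is *recurrent* if $\varphi_{t_k}(\boldsymbol p)\to\boldsymbol p$ for some sequence $t_k\to\infty$.

**Lemma 2** *Every recurrent state belongs to $S(\mathcal M)\cup C(\mathcal M)$.*

**Proof.** Let $\boldsymbol p\notin S(\mathcal M)$ be recurrent, and let $U\ne\emptyset$ be the set of variables that vary on its forward trajectory $\boldsymbol x(t)$. Each $i\in U$ has a parent in $U$. Otherwise its parents would have a constant value $\boldsymbol c$, so $x_i(t)\to h_i(\boldsymbol c)$. Recurrence would give $p_i=h_i(\boldsymbol c)$, and $x_i$ would be constant.

Choose $T$ so that all variables in $U$ vary on $[0,T]$. For large $k$, Lemma 1(ii) gives a path from $\boldsymbol x(t_k)$ to $\boldsymbol x(T)$ in which exactly these variables move. Lemma 1(i) gives a path back in which no others move. Thus $\boldsymbol x(t_k)$ lies on a round trip, and $\boldsymbol p\in C(\mathcal M)$. □

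**Proposition 1** *Every stationary distribution is concentrated on $S(\mathcal M)\cup C(\mathcal M)$. Every bounded trajectory converges in density to this set, and so does every bounded $C^1$ curve with $\dot{\boldsymbol x}-\boldsymbol f(\boldsymbol x)\to0$.*

**Proof.** By Poincaré's recurrence theorem, almost every state is recurrent under a stationary distribution. Lemma 2 gives the first claim.

For the second, cut off $\boldsymbol f$ outside a compact neighborhood of the closure of the curve. Grönwall's inequality gives $\boldsymbol x(t+s)-\varphi_s(\boldsymbol x(t))\to0$ for each $s\ge0$. Hence every weak limit point of the measures $T^{-1}\int_0^T\delta_{\boldsymbol x(t)}dt$ is invariant. It is supported in the closure of the curve, so it is stationary for $\mathcal D$ itself. It therefore gives no mass to the complement of an open set containing $S(\mathcal M)\cup C(\mathcal M)$. Compactness and the portmanteau theorem finish the proof. □

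### 4.2 From solvability to convergence

Example 2.3.1 shows that ordinary convergence requires a further condition. A condition at the solution itself is enough.

**Definition 4** *An equilibrium with Jacobian $J$ is* nondegenerate *if the eigenvalues of each diagonal block $J_{ii}$ have negative real parts, and $J_{UU}$ is invertible for every nonempty set $U$ of variables.*

For scalar variables, (2) gives $J_{ii}\le0$, so this only says that no principal minor vanishes. We do not assume that the equilibrium is locally stable.

We use two standard facts about a hyperbolic equilibrium $\boldsymbol x^*$ with stable and unstable manifolds $W^s$ and $W^u$.

- If the limit set of a bounded trajectory properly contains $\{\boldsymbol x^*\}$, it meets both $W^s\setminus\{\boldsymbol x^*\}$ and $W^u\setminus\{\boldsymbol x^*\}$. This is the Butler–McGehee lemma (Freedman and Waltman, 1984), and it applies in both time directions.
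- Given $\boldsymbol v\in W^s$ and $\boldsymbol u\in W^u$, there are trajectories from arbitrarily near $\boldsymbol v$ to arbitrarily near $\boldsymbol u$. For a linear system one starts at $\boldsymbol v+e^{-tJ}\boldsymbol u$ with $t$ large. The general case follows from the Hartman–Grobman theorem and continuity of the flow.

**Proposition 2** *Suppose that $\mathcal M$ has no round trip and has a unique solution $\boldsymbol x^*$, which is nondegenerate for $\mathcal D$. Then every bounded trajectory converges exponentially to $\boldsymbol x^*$.*

**Proof.** We first show that each $J_{UU}$ is hyperbolic. Otherwise it has a nonzero imaginary eigenvalue, and the structurally stable ODE $\dot{\boldsymbol z}=J_{UU}\boldsymbol z$ has a nonconstant periodic orbit. By Lemma 2, the SCM of this ODE has a round trip $(\boldsymbol z^k)$, which we extend by zero outside $U$. For $i\in U$,

$$f_i(\boldsymbol x^*+\delta\boldsymbol z^k)=\delta(J\boldsymbol z^k)_i+o(\delta).$$

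By (3), the states $\boldsymbol x^*+\delta\boldsymbol z^k$ form a round trip of $\mathcal M$ for small $\delta>0$, a contradiction.

Every nonempty compact invariant set contains a recurrent state, by Birkhoff's recurrence theorem. By Lemma 2 it therefore contains $\boldsymbol x^*$.

Suppose that the limit set $\Omega$ of a bounded trajectory is not $\{\boldsymbol x^*\}$. Among the full orbits in $\Omega\setminus\{\boldsymbol x^*\}$, choose one with a minimal set $U$ of varying variables, and let $K$ be its closure. The variables outside $U$ are constant on $K$, and $\boldsymbol x^*\in K$. From now on we fix them at their values in $\boldsymbol x^*$. For the resulting ODE, $K$ is invariant and $\boldsymbol x^*$ is hyperbolic. By minimality, all variables in $U$ vary on every orbit in $K\setminus\{\boldsymbol x^*\}$.

The backward limit set of the chosen orbit contains $\boldsymbol x^*$. Either the orbit lies in $W^u$ or the Butler–McGehee lemma applies, so there is a point $\boldsymbol u\in K\cap W^u$ different from $\boldsymbol x^*$. In the same way there is a point $\boldsymbol v\in K\cap W^s$, different from $\boldsymbol x^*$, that either equals $\boldsymbol u$ or lies in the forward limit set of $\boldsymbol u$.

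Each $i\in U$ has a parent in $U$. Otherwise $X_i$ would obey an autonomous equation for which $x_i^*$ is Lyapunov stable, by the assumption on $J_{ii}$. On the orbit of $\boldsymbol u$ it tends to $x_i^*$ in backward time, so it would be constant there.

Choose $T$ so that all variables in $U$ vary during $[0,T]$ on the orbits of both $\boldsymbol u$ and $\boldsymbol v$. By Lemma 1(ii), there are paths from any state near $\boldsymbol v$ to any state near $\varphi_T(\boldsymbol v)$, and likewise for $\boldsymbol u$. There are also trajectories, and hence paths, from arbitrarily near $\varphi_T(\boldsymbol v)$ to arbitrarily near $\boldsymbol u$. If $\boldsymbol v=\boldsymbol u$, this gives a closed path. Otherwise we close the path using the trajectory of $\varphi_T(\boldsymbol u)$, which comes arbitrarily near $\boldsymbol v$. Exactly the variables in $U$ move, so we have a round trip, a contradiction.

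Thus $\Omega=\{\boldsymbol x^*\}$. Since $J$ is hyperbolic, the convergence is exponential by the stable manifold theorem. □

### 4.3 From round trips to limit cycles

We now turn to the converse. We will use two operations on an ODE.

- *Rescaling* multiplies $f_i$ by a $C^r$ function of $(X_i,\boldsymbol X_{\mathrm{pa}(i)})$ that is bounded between two positive constants.
- *Transport* pushes $f_i(\cdot,\boldsymbol c)$ forward by the time-one map of a vector field $Y(\cdot,\boldsymbol c)$ on $\mathcal R_i$. Here $Y$ has compact support in $\{f_i\ne0\}$ and is smooth in suitable $C^{r+1}$ coordinates.

For fixed parents, rescaling changes only the speed along trajectories, and transport conjugates the flow by a diffeomorphism that fixes $h_i(\boldsymbol c)$. Both operations therefore turn realizations into realizations.

**Proposition 3** *If $\mathcal M$ has a round trip, then finitely many of these operations turn $\mathcal D$ into a realization that has an attracting limit cycle under some perfect intervention. Transport is needed only for vector variables.*

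One can follow a round trip by letting one variable at a time be fast. The difficulty is that no clock is available: each variable must determine its speed from its own value and those of its parents.

**Proof.** *Step 1: a normal form.* Take a round trip whose set $U$ of moving variables is minimal. The graph on $U$ is strongly connected, since keeping only the moves in a source component gives another round trip. We fix the variables outside $U$ at their values on the round trip. This is our intervention. Write $U=\{1,\dots,n\}$ and

$$F(i)=\{i\}\cup(\mathrm{pa}(i)\cap U),\qquad\text{so that }|F(i)|\ge2.$$

Call a round trip *ordered* if it consists of complete rounds in which $1,\dots,n$ move in this order. An ordered round trip exists. Indeed, the zero set of each $f_i$, $i\in U$, is closed and nowhere dense, so after a small translation these functions are nonzero at all visited states. We can then complete the rounds by inserting very short moves, in the direction of $f_i$ for scalar variables. The total displacement inserted for each variable is subtracted from one of its original moves.

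Choose an ordered round trip $\boldsymbol x^0,\dots,\boldsymbol x^m=\boldsymbol x^0$ of the intervened model with the least number $N\ge2$ of rounds. Perturb the $N$ successive values of each variable so that:

- **(G1)** the $N$ values of each variable are distinct;
- **(G2)** $f_i(\boldsymbol x^k)\ne0$ for all $i\in U$ and all $k$.

Let $i_k$ be the variable that makes the $k$th move.

*Step 2: moves as trajectories.* With its parents fixed, a scalar variable completes the $k$th move under its own dynamics in a finite time $\tau_k>0$. We arrange the same for vector variables, with $\tau_k=1$.

Suppose that the vector $X_i$ moves from $u$ to $v$ at parent value $\boldsymbol c$. Let $w$ be the point reached from $u$ at time one under $f_i(\cdot,\boldsymbol c)$. By (G2) and structural stability, $v$ and $w$ lie in $\mathcal R_i\setminus\{u,h_i(\boldsymbol c)\}$. This set is connected because $d_i\ge2$. It thus carries a compactly supported smooth field whose time-one map sends $w$ to $v$: extend the velocity of an embedded arc, or take zero if $w=v$. Multiply this field by a cutoff in the parents that equals one near $\boldsymbol c$ and has small support, and apply transport. By (G1), different moves of $X_i$ occur at different parent values, so these changes do not interfere.

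Each move now follows an arc with nonzero velocity. The arc is injective, since a stable equation has no periodic orbit.

We also attach a small parameter $\theta_i\in\mathbb R^{d_i}$ to the last move of each variable. For a scalar, $\theta_i$ is added to the duration $\tau_k$. For a vector, we apply a further transport by $\psi\theta_i$, where $\psi$ is a cutoff with small support that equals one near $(v,\boldsymbol c)$. This translates the end of the move by $\theta_i$.

*Step 3: time-dependent speeds.* Let $\beta$ be smooth, positive on $(0,1)$, zero elsewhere, and of integral one. We schedule the $k$th move in $[2k-1,2k]$, after a *pause* $[2k-2,2k-1]$. On $[0,2m]$ put

$$\alpha_i(t)=\varepsilon^2+\varepsilon\sum_{k=1}^m\beta(t-2k+2)+\sum_{k:\,i_k=i}\tau_k\,\beta(t-2k+1),$$

and solve

$$\dot\gamma_i=\alpha_i(t)f_i(\boldsymbol\gamma)\quad(i\in U),\qquad\boldsymbol\gamma(0)=\boldsymbol x^0.\tag{6}$$

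For $\varepsilon=0$ and $\boldsymbol\theta=0$, the solution $\boldsymbol\gamma^0$ follows the round trip. For $\varepsilon=0$, the final value $\gamma_i(2m)$ depends only on $\theta_1,\dots,\theta_i$, and its derivative in $\theta_i$ is invertible. The implicit function theorem gives $\boldsymbol\theta(\varepsilon)\to0$ with $\boldsymbol\gamma(2m)=\boldsymbol x^0$.

For small $\varepsilon>0$ we thus have a periodic $C^{r+1}$ solution $\boldsymbol\gamma$ of (6), with all $\alpha_i>0$, and $\boldsymbol\gamma\to\boldsymbol\gamma^0$ in $C^1$ as $\varepsilon\to0$. Times are now taken modulo $2m$.

*Step 4: self-intersections.* Fix $l\in U$ and put $F=F(l)$. The projection $\boldsymbol\gamma^0_F$ runs through *edges*, which are the moves of variables in $F$. Between consecutive edges it rests at a *corner*. By (G1), the corners are distinct and two edges of the same variable are disjoint.

Edges of two different variables share at most one point. If $F$ contains a third variable, then by (G1) a common point forces both edges to lie between the same two consecutive moves of that variable. Each of the two variables moves only once there, so the point is the end of one edge and the start of the other. If $|F|=2$ and the common point is an endpoint of one edge, (G1) forces the other edge to be the adjacent one.

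The only remaining self-intersections are *crossings*: $F=\{l,j\}$, and an edge of $l$ meets an edge of $j$ in the interior of both. There are finitely many crossings. No third edge passes through them, and the two velocities at a crossing are linearly independent.

Now let $\varepsilon>0$ be small. On an edge, the mover's function $f_i$ is nonzero. At a corner, $f_l\ne0$ by (G2). Since all $\alpha_i$ are positive, some linear functional of $\boldsymbol\gamma_F$ has positive derivative near any given interior time of an edge. The same holds on a neighborhood of the whole interval spent at a corner. These neighborhoods can be chosen independently of $\varepsilon$. Hence $\boldsymbol\gamma_F$ is an immersion, and by compactness its self-intersections occur only at pairs of times near those of a crossing.

Near such a pair, the derivative of $(t,s)\mapsto\boldsymbol\gamma_F(t)-\boldsymbol\gamma_F(s)$ is uniformly close to a fixed injective matrix, so this map is injective there. Each crossing therefore yields at most one double point of $\boldsymbol\gamma_F$, with independent velocities. There are no triple points.

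*Step 5: removing the dependence on time.* Consider a double point $\boldsymbol\gamma_{F(l)}(t)=\boldsymbol\gamma_{F(l)}(s)$, where $F(l)=\{l,j\}$, the time $t$ lies in a move of $l$, and $s$ lies in a move of $j$. We record it as an arrow $t\to s$. At most one arrow starts at $t$, because $t$ determines $l$.

We claim that for small $\varepsilon$ there is no chain $t\to s\to s'$. Suppose that there is one, with movers $l,j,j'$, so that $F(l)=\{l,j\}$ and $F(j)=\{j,j'\}$.

If $j'=l$, strong connectivity gives $U=\{l,j\}$, so $\boldsymbol\gamma^0$ itself has a crossing. The part of the curve between the two passages is a round trip in which $l$ and $j$ alternate. It has fewer rounds, because crossing edges are not adjacent. This contradicts the choice of $N$.

If $j'\ne l$, we use that $\gamma_j(t)=\gamma_j(s)=\gamma_j(s')$. By (G1), for small $\varepsilon$ the times $t$ and $s'$ lie between the same two consecutive moves of $j$. Within that stretch they are separated by $q\ge1$ pauses. The only move of $j'$ in the stretch is the one containing $s'$. Hence $\boldsymbol\gamma^0_{F(j)}$ is at the same corner during all these pauses, and $f_j$ has a value $w\ne0$ there. By (6),

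$$\gamma_j(t)-\gamma_j(s')=\pm\varepsilon qw+o(\varepsilon)\ne0.$$

This proves the claim.

We can therefore choose a smooth positive periodic function $\rho$ with $\rho(s)=1$ and $\rho(t)=\alpha_l(s)/\alpha_l(t)$ for each arrow $t\to s$, where $l$ is the mover at $t$. For each $l$, the function $g=\rho\alpha_l$ then has equal values at the two times of every double point of $\boldsymbol\gamma_{F(l)}$.

It follows that there is a positive $C^r$ function $a_l$ of $\boldsymbol X_{F(l)}$, equal to one outside a compact set, such that

$$a_l(\boldsymbol\gamma_{F(l)}(t))=\rho(t)\alpha_l(t)\quad\text{for all }t.$$

To construct it near a simple point, straighten the curve to a coordinate axis and extend $g$ constantly in the other directions. Near a double point, straighten the branches to two axes with parameters $z_1,z_2$, and use $g(t+z_1)g(s+z_2)/g(t)$. A partition of unity joins these extensions with the constant one off the curve.

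Rescale each $f_l$ by $a_l$. Along $\boldsymbol\gamma$, the new field equals $\rho\dot{\boldsymbol\gamma}$. So $\boldsymbol\gamma$ traces a periodic orbit of the new intervened ODE.

*Step 6: attraction.* Reparametrize $\boldsymbol\gamma$ as a solution of this ODE, with time zero inside a pause. Then every $\dot\gamma_i(0)$, $i\in U$, is nonzero, and no $\boldsymbol\gamma_{F(i)}(0)$ is a double point. Choose $C^{r+1}$ coordinates $(s_i,y_i)\in\mathbb R\times\mathbb R^{d_i-1}$ near $\gamma_i(0)$ in which $\gamma_i(t)=(t,0)$.

Take a nonzero smooth bump $\chi(t)\ge0$ supported close to zero. Take cutoffs $\chi_i(X_i,\boldsymbol X_{\mathrm{pa}(i)})$, smooth in these coordinates and compactly supported in the charts and in $\{f_i\ne0\}$, with $\chi_i(\boldsymbol\gamma(t))=\chi(t)$ along the entire orbit. This is possible because $\boldsymbol\gamma_{F(i)}(0)$ is visited only once per period. For $\kappa>0$, rescale $f_i$ by

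$$\exp\Big(\kappa\chi_i\sum_{j\in F(i)}(s_j-s_i)\Big).$$

If $X_i$ is a vector, also choose a parent $j\in U$ and apply transport by $Y=\kappa\chi_i\,(s_j-s_i)\,(0,y_i)$.

Neither change affects the field on the orbit, where $f_i=(1,0)$. To first order in the deviation from the orbit, rescaling adds $\kappa\chi\sum_{j\in F(i)}(s_j-s_i)$ to $\dot s_i$. Since $Y$ vanishes to second order on the orbit, transport adds $\partial Y/\partial s_i$ to first order, that is, it adds $-\kappa\chi y_i$ to $\dot y_i$. On a fixed time interval containing the support of $\chi$, the variational equation thus becomes

$$\dot{\boldsymbol z}=\big(A(t)-\kappa\chi(t)L\big)\boldsymbol z,$$

and elsewhere it is unchanged. Here $A$ does not depend on $\kappa$. The matrix $L$ is the identity on the $y$-coordinates and the graph Laplacian $(L\boldsymbol s)_i=\sum_{j\in F(i)}(s_i-s_j)$ on the $s$-coordinates. By strong connectivity and the Perron–Frobenius theorem, zero is a simple eigenvalue of $L$, and all other eigenvalues have positive real parts.

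On the second exterior power, the induced equation has matrix $A^{[2]}-\kappa\chi L^{[2]}$, where the eigenvalues of $L^{[2]}$ are the sums $\lambda_p+\lambda_q$, $p<q$, of eigenvalues of $L$ (Muldowney, 1990). These sums have positive real parts, so $\langle w,L^{[2]}w\rangle\ge c\|w\|^2$ for a suitable inner product and some $c>0$. The second exterior power of the monodromy matrix therefore has norm $O(e^{-c\kappa\int\chi})$.

For large $\kappa$, every product of two Floquet multipliers with different indices thus has modulus less than one. One multiplier equals one, so all the others have modulus less than one. □

### 4.4 The criterion

Putting the three propositions together gives our main theorem.

**Theorem 1** *Let $\mathcal D$ be a structurally stable ODE with induced SCM $\mathcal M$.*

*(i) For every perfect intervention, all stationary distributions of $\mathcal D_{\mathrm{do}}$ are concentrated on $S(\mathcal M_{\mathrm{do}})\cup C(\mathcal M_{\mathrm{do}})$, and all bounded trajectories converge in density to this set.*

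*(ii) The following are equivalent:*

- *(a) $\mathcal M$ has no round trip.*
- *(b) For every realization and every perfect intervention, all stationary distributions are concentrated on the solutions of $\mathcal M_{\mathrm{do}}$.*
- *(c) For every realization and every perfect intervention, all bounded trajectories converge in density to the set of solutions of $\mathcal M_{\mathrm{do}}$.*
- *(d) No realization has an attracting limit cycle under any perfect intervention.*

*(iii) If $\mathcal M_{\mathrm{do}}$ is solvable and has no round trip, and its solution is nondegenerate for $\mathcal D_{\mathrm{do}}$, then all bounded trajectories converge exponentially to that solution. In particular, $\mathcal D_{\mathrm{do}}$ is then stable if and only if its trajectories are bounded.*

**Proof.** Parts (i) and (iii) are Propositions 1 and 2 applied to $\mathcal D_{\mathrm{do}}$. Under (a), every $C(\mathcal M_{\mathrm{do}})$ is empty, so (i) gives (b) and (c). A limit cycle is a bounded trajectory, carries a stationary distribution and contains no equilibrium. Hence each of (b) and (c) implies (d). Proposition 3 shows that (d) implies (a). □

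Example 2.3.1 shows that convergence in density cannot be replaced by convergence in (c), and that nondegeneracy cannot be dropped from (iii).

For scalar variables with bounded mechanisms, we obtain an exact converse to the implication from stability to solvability in the theorem of Mooij et al. (2013).

**Corollary 1** *Let $\mathcal R_i=\mathbb R$ and let the functions $h_i$ be bounded and $C^r$. Suppose that at each solution of each intervened model, the principal minors of $\mathrm{Id}-\nabla\boldsymbol h$ in the free variables are nonzero. Then all ODEs*

$$\dot X_i=a_i(X_i,\boldsymbol X_{\mathrm{pa}(i)})\,\big(h_i(\boldsymbol X_{\mathrm{pa}(i)})-X_i\big)\tag{7}$$

*with positive $C^r$ rates $a_i$ are stable under all perfect interventions if and only if $\mathcal M$ is solvable under all perfect interventions and has no round trip.*

**Proof.** Each ODE (7) is a realization. Its intervened trajectories are bounded because large boxes are forward invariant. Its intervened equilibria are nondegenerate because the Jacobian is $\operatorname{diag}(a_i)(\nabla\boldsymbol h-\mathrm{Id})$, restricted to the free variables. Theorem 1(iii) gives sufficiency.

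Conversely, stability implies solvability. If there is a round trip, apply Proposition 3 to (7) with $a_i=1$. Only rescaling is used, so the resulting ODE is of the form (7), and it is not stable under some intervention. □

#### 4.4.1 Example: contractive models

Contractivity in any $\ell^p$ norm ensures solvability under all interventions (Saha et al., 2025). For equilibration, the choice of norm matters.

A scalar model that is nonexpansive in the maximum norm has no round trip, as one sees by applying (4) to the longest interval $H_i$. In contrast, consider

$$\boldsymbol h(\boldsymbol x)=\tfrac23\,(x_2-x_3,\;x_1-x_4,\;x_1+x_4,\;x_2+x_3).$$

Its matrix has orthogonal rows and Euclidean norm $2\sqrt2/3<1$. Take $\dot{\boldsymbol X}=\boldsymbol h(\boldsymbol X)-\boldsymbol X$ and states $(u,u,v,v)$. If $v$ is held fixed, then $u\to-2v$. If $u$ is held fixed, then $v\to2u$. Each step in

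$$(u,v)=(1,1)\to(-1,1)\to(-1,-1)\to(1,-1)\to(1,1)$$

is thus part of an intervened trajectory, and Lemma 1 gives a round trip. Hence this linear Euclidean contraction has a realization of the form (7) with an attracting limit cycle under some intervention.

## 5 Discussion

Passing from an ODE to its SCM discards the speeds at which the variables adjust. Theorem 1 identifies the models for which this loss does not matter for equilibration. When a round trip exists, a particular ODE may still be stable, but no equilibrium information contained in the SCM can establish this for all interventions.

Several ingredients have relatives in other fields. Round trips resemble improvement cycles in games (Monderer and Shapley, 1996), whose absence Kukushkin (2011) uses to obtain equilibria of compact continuous games. They also resemble cycles of asynchronous discrete networks, which Glass and Pasternack (1978) related to oscillations of piecewise linear ODEs. Lemma 2 is a closing lemma in the spirit of Pugh (1967), although its proof is different. Step 6 combines the Laplacian feedback of consensus protocols (Olfati-Saber and Murray, 2004) with the compound matrix method of Muldowney (1990).

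Stability for all *constant* speeds goes back to Arrow and McManus (1958). Ghosh (2026) proves convergence for all constant speeds in many classes of games, and points out that taking turns can destroy it. Potentials and maximum-norm contractions (Chazan and Miranker, 1969) are classical sufficient conditions for asynchronous convergence. The contribution here is the equivalence with a finite obstruction, for nonlinear autonomous ODEs on a prescribed graph.

The last claim of Proposition 1 also applies to random differential equations with convergent inputs, as studied by Bongers and Mooij (2018). Whenever the limiting ODE is of the form (1), is structurally stable and has an SCM without round trips, a bounded sample path converges in density to the solutions of that SCM. Equilibration need not be assumed. We have not addressed persistent noise, conditions for boundedness beyond Corollary 1, or the complexity of deciding whether a round trip exists.
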